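# Count-Based Compression With Square-Root Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A count-based compressor stores a record for every symbol or context it has met, and deterministic one-pass encoders cannot make do with much less. We show that an encoder which may fail with small probability needs only the square root of this memory, and that the square root is necessary. Our method, *metered binning*, leaves the counts to the decoder. The encoder samples the counts, estimates how many bits the full model would spend, and sends that many parity checks. For sequences with $M$ distinct symbols, coming within $\varepsilon$ bits per symbol of the empirical entropy takes $\tilde\Theta(\sqrt{M/\varepsilon})$ bits of encoder memory, for $\varepsilon$ down to $M^{-1/5}$. We then show that $\sqrt n\,\mathrm{polylog}\,n$ bits suffice to match, within $\varepsilon n$ bits on every binary sequence of length $n$, both Context Tree Weighting of polylogarithmic depth and LZ77 with an unbounded window. For Context Tree Weighting, decoding takes polynomial time for fixed $\varepsilon$. With $o(\sqrt n/\log n)$ bits, a reliable encoder must leave essentially uncompressed some sequence that both methods reduce to $\varepsilon n$ bits.

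## 1 Introduction

Adaptive compressors pay for their statistical efficiency in memory. The Sparse Adaptive Dirichlet estimator [SAD; Hutter, 2013] keeps a counter for each of the $M$ symbols it has observed. Context Tree Weighting [CTW; Willems *et al.*, 1995] keeps counters for each observed context, and their number can grow linearly with the length $n$ of the data. Bellemare [2015] asked how to retain the performance of these methods under a memory budget. His Budget SAD and branch-pruned context trees keep a sample of the counts and forget the rest, and so give up whatever the forgotten counts could have saved.

Known lower bounds suggest that this loss is unavoidable. For every $c<1$, a deterministic one-pass encoder with $O(n^c)$ bits of memory spends $\Omega(n)$ bits on some sequence that a Markov model with far fewer than $n$ contexts predicts perfectly [Gagie and Manzini, 2007; Gagie, 2007]. Over a large alphabet, the code of Gagie *et al.* [2009] can run in roughly square-root memory, but its guarantee is then twice the empirical entropy.

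We consider randomized encoders which, on every individual sequence, may fail with probability $\delta$, for example $\delta=1/n$. The decoder is unrestricted and there is no feedback. This is the position of a router or sensor writing to an archive. We determine the memory such an encoder needs.

- **Large alphabets.** About $\sqrt{M/\varepsilon}$ bits are necessary and sufficient for a redundancy of $\varepsilon$ per symbol (Theorems 1 and 2).
- **Context trees.** The code length of unpruned CTW with $M$ contexts can be matched within $\varepsilon n$ bits using about $\sqrt M$ bits (Theorem 3).
- **LZ77.** The code length of LZ77 with an unbounded window can be matched within $\varepsilon n$ bits using about $\sqrt n$ bits (Theorem 4).
- **A threshold.** Below $\sqrt n/\log n$ bits, every reliable encoder fails almost completely to compress some sequence that CTW and LZ77 compress well (Theorem 5).

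The idea is that a sample of the counts is too small to predict the data but large enough to price it. Suppose the encoder buffers $W$ symbols and follows roughly one counter in $W$. Each buffer then touches enough of the sampled counters to reveal its approximate code length, and a random hash of that length identifies the buffer to a decoder which holds all the counts. The memory is about $W+M/W$.

Coding by random hashing goes back to Slepian and Wolf [1973]. Closest to our work is that of Bauwens and Zimand [2023], whose compressor matches any decompressor provided it holds the whole input and is told the target length. Merhav [2025] finds the rate for individual sequences through a feedback link. Our encoder must find the rate itself, locally and in one pass, and this is what sets its memory. We build on distinct sampling [Gibbons, 2001], the telescoping estimator of Alon *et al.* [1999], and sequential binning [Draper *et al.*, 2014]. The CTW code borrows count thresholds from Ziv and Merhav [2007], interleaving from Guruswami *et al.* [2019], and random permutations from Smith [2007]. The lower bounds use the substitution argument of Gagie and Manzini [2007] and the correlation shift of Hadar *et al.* [2019].

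## 2 Background

Let $x_{1:n}$ be a sequence of known length over an alphabet $\mathcal X$ of size $m$, and let $N_t(x)$ be the number of occurrences of $x$ in $x_{1:t}$. Logarithms are in base 2. The empirical entropy $H_0$ is given by

$$nH_0:=\sum_x N_n(x)\log\frac{n}{N_n(x)},$$

the code length under the best memoryless source. For $\varepsilon,\delta\in(0,1/4]$ we put $\lambda:=\lceil\log(nm/(\varepsilon\delta))\rceil$, and $\tilde O$ hides fixed powers of $\lambda$. Logarithms are computed to $O(\lambda)$ bits, and our tolerances absorb the rounding.

**Definition 1.** *An $S$-bit encoder has a state in $\{0,1\}^S$ and shares a random string $\omega$ with the decoder. At time $t$ it maps $t$, $\omega$, $x_t$ and its state to a new state and a possibly empty output string. The decoder receives the concatenated output $C(x_{1:n})$. The code is* private-coin *if the decoder does not use $\omega$.*

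**Definition 2.** *A code has* error $\delta$ *on a set of sequences if each of them is decoded correctly with probability at least $1-\delta$. Its* redundancy *on $x_{1:n}$ with respect to a length function $\mathcal L$ is*

$$\mathfrak F_n(\mathcal L):=\mathbf E\big[(|C(x_{1:n})|-\mathcal L(x_{1:n}))^+\big].$$

The positive part prevents an encoder from earning credit by staying silent when it fails. Our lower bounds allow free access to $\omega$. Our algorithms read it once, and every hash function they reuse is counted in their memory.

### 2.1 Context Tree Weighting and LZ77

Let $\mathcal X=\{0,1\}$ and $1\le D\le n$. The *context* of a position consists of the preceding $D$ bits, padded with zeros. A *node* is a string $s$ of length at most $D$, and its children are $0s$ and $1s$. For a collection $A$ of (context, bit) pairs, $A_s$ denotes those whose context ends in $s$.

Let $\mathrm{KT}(A_s)$ be the Krichevsky–Trofimov probability of these bits and $\mathrm{ML}(A_s)$ their largest Bernoulli likelihood. Define

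$$P_s(A):=\begin{cases}\mathrm{KT}(A_s)&|s|=D,\\ \tfrac12\mathrm{KT}(A_s)+\tfrac12P_{0s}(A)P_{1s}(A)&|s|<D.\end{cases}$$

The CTW length is $\mathcal L^{\rm CTW}:=-\log P_{\rm root}(A)$, where $A$ contains all $n$ pairs. We use the following facts [Willems *et al.*, 1995].

1. $\mathrm{KT}(A_s)\le \mathrm{ML}(A_s)\le2\sqrt n\,\mathrm{KT}(A_s)$.
2. $P_s(A)$ is a fixed mixture of the likelihoods that order-$D$ Markov models give to $A_s$. In particular, for a context $c$ ending in $s$, the ratio $P_s(A\cup\{(c,y)\})/P_s(A)$ is a distribution on the bit $y$.
3. $\mathcal L^{\rm CTW}$ exceeds the code length of any tree model with $J$ leaves and depth at most $D$ by $O(J\log n)$.

Finally, let $z$ be the least number of phrases into which $x_{1:n}$ can be cut so that each phrase is a single bit or has an occurrence starting earlier. We put $\mathcal L^{\rm LZ}:=z\log n$, the cost of one pointer per phrase in LZ77 with an unbounded window [Ziv and Lempel, 1977]. Every sequence has $z=O(n/\log n)$ [Lempel and Ziv, 1976].

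## 3 Metered Binning

A *model* assigns to the next piece of data nonnegative weights which depend on the past and sum to at most one. The *cost* of a piece is minus the logarithm of its weight. The decoder can run the model, but the encoder cannot. Instead, the encoder runs a *meter*, which estimates costs.

### 3.1 Metering by Sampling

We write a cost as a sum of bounded contributions from *units*, such as symbols or nodes. The contribution of each unit can be computed by a small *monitor* that follows only that unit. The encoder runs the monitors of a random sample of units.

**Lemma 1.** *Let $u_1,\dots,u_J\in[0,a]$ have sum $u\le U$, let $0<E\le U$, and let $k\ge4$ be even. Sample each index with probability $\pi\ge\min\{1,8kaU/E^2\}$, $k$-wise independently. Except with probability $16\cdot2^{-k}$, at most $2\pi J+2k$ indices are sampled and*

$$\Big|\pi^{-1}\sum_{i\text{ sampled}}u_i-u\Big|\le E.$$

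*Proof.* A sum of $k$-wise independent $[0,1]$ variables with mean $\mu$ deviates by $2\sqrt{k\mu+k^2}$ or more with probability at most $8\cdot2^{-k}$ [Bellare and Rompel, 1994, Lemma 2.3]. Applied to the sampling indicators, this bounds the sample size. The estimate is exact if $\pi=1$. Otherwise apply the same bound to the indicators multiplied by $u_i/a$. Since $ka/\pi\le E^2/(8U)$, the error is at most

$$2\sqrt{(ka/\pi)U+(ka/\pi)^2}\le2\sqrt{E^2/8+E^2/64}<E.\qquad\square$$

We sample a unit when its value under a random polynomial hash falls below a threshold. Its monitor can therefore be started when the unit first appears. We take $k=O(\lambda)$ large enough that all applications of Lemma 1 in a run succeed together with probability at least $1-\delta/(2n)$. An encoder whose sample overflows halts, and we count this as an error.

### 3.2 Binning With a Register

The meter may run ahead of or behind the true cost. A register of unsent parity checks absorbs the difference. Consider a *window* of data cut into $J$ segments, and let $C_j$ be the cost of the first $j$ segments. Suppose the meter supplies integers $0=L_0\le L_1\le\dots\le L_J$ with

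$$|L_j-C_j|\le E\quad\text{for all }j.\tag{1}$$

**Algorithm 1** Metered binning of one window.

> Initially: the register $v_0$ consists of $r:=\lceil2E+\log(J^2/\delta')\rceil$ zeros
>
> **for** $j=1,\dots,J$ **do**
> 1. Read segment $y_j$, obtain $L_j$ from the meter, and send $L_j$.
> 2. Draw from $\omega$ a uniform binary matrix $G_j$ with $L_j-L_{j-1}+r$ rows.
> 3. Compute $G_j\cdot(v_{j-1},y_j)$ over $\mathbb F_2$.
> 4. Send the first $L_j-L_{j-1}$ bits of the result and keep the rest as $v_j$.
>
> Send $v_J$.

The matrices are read row by row, so only one segment and two registers are stored.

**Lemma 2.** *Suppose that the $L_j$ satisfy (1) and are independent of the matrices. A decoder which knows the past recovers the window with probability at least $1-\delta'$. Apart from the numbers $L_j$, the message has at most $C_J+E+r$ bits.*

*Proof.* The length bound is immediate. The decoder looks for a window whose own cumulative costs satisfy (1) and which produces the received message. The true window qualifies.

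Suppose another window also qualifies. Let $a$ be the first segment in which the two differ, and let $b\ge a$ be the first index at which their registers agree. It exists because $v_J$ is sent.

Fix $a$ and $b$. Segments $a,\dots,b$ of the false window cost at most $L_b-L_{a-1}+2E$ given the common past. There are therefore at most $2^{L_b-L_{a-1}+2E}$ choices for them.

Fix one choice and reveal $G_a,\dots,G_b$ in order. On the event in question each matrix receives two distinct inputs, so each of its rows gives equal values with probability $1/2$, independently. The transmitted bits and the register $v_b$ must all agree, which has probability at most $2^{-(L_b-L_{a-1})-r}$. A union bound gives $J^22^{2E-r}\le\delta'$. □

### 3.3 The Metered Count Encoder

Suppose that $x_{1:n}$ has at most $M$ distinct symbols. Cut it into windows of length

$$W:=\big\lceil\sqrt{M/\varepsilon^3}+\lambda/\varepsilon^2\big\rceil,$$

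and let $T$ be the number of symbols before the current window. Windows with $T<W/\varepsilon$, and a last incomplete window, are sent verbatim. In the others, let $r_t(x)$ count the occurrences of $x$ in the window before time $t$. The model is

$$\rho(x\mid x_{1:t-1}):=\frac1{1+2\varepsilon}\Big(\frac\varepsilon m+\frac{N_T(x)}T+\frac{\varepsilon\,r_t(x)}W\Big).\tag{2}$$

The last term limits the influence of a symbol that is frequent in the window but absent from the encoder's sample.

Put $\Lambda:=\log(m(1+2\varepsilon)/\varepsilon)$ and

$$f(r,N):=\log\Big(1+\frac{mr}W+\frac{mN}{\varepsilon T}\Big).$$

With $r=r_t(x_t)$ and $N=N_T(x_t)$, the cost of $x_t$ is $\Lambda-f(r,N)\ge 0$. We divide $f(r,N)$ into nonnegative *credits* among three kinds of unit.

1. If $r=0$, the *symbol* $x_t$ receives $f(0,N)$.
2. If $r\ge1$, the $j$-th most recent earlier *window position* holding $x_t$ receives $f(j,0)-f(j-1,0)$, for $1\le j\le r$.
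3. If $r\ge1$, the $j$-th most recent *past position* holding $x_t$, among positions $1,\dots,T$, receives $f(r,j)-f(r,j-1)$, for $1\le j\le N$.

The credits telescope to $f(r,N)$. Each monitor needs one symbol and two counters. A symbol monitor keeps $N$ and $r$. A position monitor counts the occurrences of its symbol from that position onward, separately before and within the current window.

The encoder samples each kind of unit and estimates the cumulative cost. It runs Algorithm 1 with $J=\lceil1/\varepsilon\rceil$ segments of nearly equal length and $\delta'=\delta/(2n)$.

## 4 Analysis

**Theorem 1.** *There is an encoder with $\tilde O(\sqrt{M/\varepsilon}+\varepsilon^{-3})$ bits which, on every sequence with at most $M$ distinct symbols, has error $\delta$ and*

$$\mathfrak F_n(nH_0)\le\varepsilon n+\tilde O(M+\varepsilon^{-5}).$$

*Proof.* We first bound the credit one unit can receive in a window. A symbol is credited once, so it receives at most $\Lambda$. A window position sees each value of $j$ at most once, so it receives at most $f(W,0)\le\Lambda$. A past position sees each value of $r$ at most once, and

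$$f(r,j)-f(r,j-1)\le\frac{W\log e}{\varepsilon Tr}.$$

It therefore receives $O(\lambda W/(\varepsilon T))$.

Apply Lemma 1 to each kind of unit and each prefix of each window, with $U=W\Lambda$ and tolerance $\varepsilon W/3$. The required rate is $\tilde O(1/(\varepsilon^2W))$ for symbols and window positions, and $\tilde O(1/(\varepsilon^3T))$ for past positions. The last rate decreases with $T$. A position can thus be retained from its arrival for as long as its hash is below the threshold of the current or next coded window. The number of monitors is

$$\tilde O\Big(\frac M{\varepsilon^2W}+\frac1{\varepsilon^3}\Big).$$

Let $L_j$ be the running maximum of zero and the rounded cost estimates. Since $C_j$ is nondecreasing, (1) holds with $E=\varepsilon W+2$. Algorithm 1 needs $\tilde O(\varepsilon W)$ further bits, which gives the memory bound. Lemmas 1 and 2 give the error bound.

Each coded window takes its cost plus $O(\varepsilon W+\lambda/\varepsilon)=O(\varepsilon W)$ bits. In such a window $\varepsilon/W\ge1/T$, so (2) gives $x_t$ a weight of at least $N_{t-1}(x_t)/((1+2\varepsilon)t)$. First occurrences cost at most $\Lambda$. The total cost is therefore at most

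$$M\Lambda+n\log(1+2\varepsilon)+\log\frac{n!}{\prod_{x:N_n(x)>0}(N_n(x)-1)!}\le nH_0+3\varepsilon n+M(\Lambda+\log n).$$

The verbatim windows take $\tilde O(W/\varepsilon)\le\tilde O(M+\varepsilon^{-5})$ bits. The output always has $O(n\lambda)$ bits, so meter failures add $O(\lambda)$ in expectation. Rescaling $\varepsilon$ by a constant completes the proof. □

For the converse we insert a burst of slightly less predictable data. The encoder must spend extra bits on the burst. If it cannot recognize the burst, it must spend them everywhere. Two lemmas make this precise.

**Lemma 3.** *Fix $\omega$ and the data outside a window. Draw the content $X$ of the window from a law $\nu$ whose nonzero values are at least $2^{-V}$. Let $Z$ be the number of bits that an $S$-bit encoder emits during the window. For $u\ge0$,*

$$\Pr\{\text{decoding is correct and }Z\le-\log\nu(X)-S-u\}\le(V+1)2^{-u}.$$

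*Proof.* Two contents with the same output and the same final state give the same codeword. Hence at most $2^{j+S}$ correctly decoded contents have $Z=j$. Each of those in the event has probability at most $2^{-j-S-u}$. Sum over $0\le j\le V$. □

**Lemma 4.** *Let $F_1,\dots,F_K$ be independent, and let $\sigma$ take at most $2^S$ values. Let $Q$ be a random set of indices, independent of $(F,\sigma)$, which contains each index with probability at most $q$. Then $I(F_Q;\sigma\mid Q)\le qS$.*

*Proof.* For a fixed set $Q$, the chain rule and independence give $I(F_Q;\sigma)\le\sum_{i\in Q}I(F_i;\sigma\mid F_{1:i-1})$. The average over $Q$ is at most $qI(F;\sigma)\le qS$. □

We also use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the following contraction [Ahlswede and Gács, 1976]. Flipping each bit of a random string independently with probability $(1-\eta)/2$ multiplies its divergence from the uniform law by at most $\eta^2$.

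**Theorem 2.** *There is a constant $c>0$ such that the following holds for all large $M$, all $n,m\ge M$ and all $1\le S\le cM^{2/3}$. If an $S$-bit encoder has error $1/4$ on the sequences with at most $M$ distinct symbols, then on one of them*

$$\mathfrak F_n(nH_0)\ge c\,n\min\{1,M/S^2\}.$$

*Proof.* Let $K=\lfloor M/2\rfloor$. By enlarging the memory we may assume that $S\ge\sqrt K$. Set

$$\eta:=\frac K{12000\,S^2},\qquad W:=\lceil480S/\eta\rceil,\qquad p:=\frac{1-\eta}4.$$

Then $\eta^2SW/K\le0.08$. For small $c$ we also have $W\le K/100$, and hence $\sqrt W\le S$.

*The source.* Draw $F\in\{0,1\}^K$ uniformly. The memoryless source $\mu_F$ emits pairs $(i,F_i\oplus e)$, where the index $i$ is uniform and $e$ is Bernoulli$(p)$. Cut the sequence into windows of length $W$, and fix one of them. Call a position *unique* if its index occurs only once in the window. In the *burst* law, $e$ is instead Bernoulli$(1/4)$ at the unique positions of this window.

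*The burst is hard to recognize.* Generate the noise at unique positions as follows. With probability $1/2$ the position is unmarked and $e=0$. Otherwise it is marked, and $e$ is Bernoulli$((1-\eta)/2)$ under the source and Bernoulli$(1/2)$ under the burst.

Fix $\omega$, and let $\sigma$ be the state at the start of the window. Let $Q$ be the set of indices in the window, and $A\subseteq Q$ those of the marked positions. Reveal the indices, the marks, $\sigma$, $F_{Q\setminus A}$, and the symbols at all positions that are not marked. These have the same joint law in both cases.

The remaining bits are uniform under the burst, and are a noisy copy of $F_A$ under the source. By contraction and Lemma 4, the divergence of the source law from the burst law is at most

$$\eta^2I(F_A;\sigma\mid F_{Q\setminus A},A,Q)\le\eta^2I(F_Q;\sigma\mid Q)\le\eta^2SW/K\le0.08.$$

The number $Z$ of bits emitted in the window is a function of $\omega$, $\sigma$ and the window. Its two laws are therefore within $0.2$ in total variation.

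*The burst is expensive.* Let $h$ be the binary entropy and $H:=W(\log K+h(p))$. Note that $h(1/4)-h(p)\ge\eta/3$. The expected number of non-unique positions is at most $W^2/K\le W/100$. Hence at least half of the positions are unique with probability at least $0.98$.

Under either law, given $F$ and the indices, the negative log-probability of the window is $W\log K$ plus $W$ independent terms in $[0,3]$. By Chebyshev's inequality it lies within $15\sqrt W\le15S$ of its conditional mean with probability at least $0.99$.

Apply Lemma 3 given $F$, with $V=W(\log K+3)$ and $u=S$. Its bound is below $0.01$ for large $M$. Under the burst, the event

$$Z\ge H+\eta W/6-17S\tag{3}$$

thus has probability at least $1-0.25-0.02-0.01-0.01=0.71$. Under the source it has probability at least $0.51$.

*Summing over windows.* Under the source, let $Y:=Z+\log\mu_F(X)$ if the sequence is decoded correctly, and $Y:=0$ otherwise. Here $X$ is the content of the window. With probability at least $0.51-0.25-0.01=1/4$, the event (3) holds, decoding is correct, and $-\log\mu_F(X)\le H+15S$. In that case $Y\ge\eta W/6-32S$.

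Integrating Lemma 3 shows that the negative part of $Y$ has mean at most $S+\log(V+1)+2\le2S$. Therefore

$$\mathbf E\,Y\ge\eta W/24-10S\ge\eta W/48.$$

An incomplete last window has $\mathbf E\,Y\ge-2S$. Since $-\log\mu_F(x_{1:n})\ge nH_0$, the sum of the $Y$ over all windows is at most $(|C(x_{1:n})|-nH_0)^+$. Its mean is $\Omega(\eta n)$, and some sequence attains at least the average redundancy. □

**Corollary 1.** *Let $n\ge M^2$ and $m\ge M$ be polynomially bounded in $M$, and let $M^{-1/5}\le\varepsilon\le c/2$. For any error between $1/n$ and $1/4$, the least encoder memory that guarantees redundancy $\varepsilon n$ is $\sqrt{M/\varepsilon}$, up to a power of $\log M$.*

## 5 Compression With Contexts

### 5.1 Context Tree Weighting

A CTW prediction depends on the entire tree, so it cannot be metered directly. We replace it with the prediction of a small subtree. We also reorder the data, so that the decoder can recover many bits in parallel from short hashes.

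**Theorem 3.** *There is a private-coin encoder with $\sqrt M\cdot\mathrm{poly}(D,1/\varepsilon,\lambda)$ bits which, on every binary sequence with at most $M$ distinct contexts, has error $\delta$ and*

$$\mathfrak F_n(\mathcal L^{\rm CTW})\le\varepsilon n+2.$$

*Encoding takes polynomial time and decoding takes time $(n/(\varepsilon\delta))^{O(\varepsilon^{-4})}$. Taking $M=n$ covers all sequences.*

*Proof.* Set

$$\tau:=\Big\lceil\frac{(D+1)\lambda}\varepsilon\Big\rceil,\quad w:=\Big\lceil\frac{(D+1)\tau}{\varepsilon^2}\Big\rceil,\quad g:=\Big\lceil\frac{4\lambda}{\varepsilon^4}\Big\rceil,\quad R:=g\lceil\sqrt M\rceil.$$

The encoder buffers blocks of $Rw$ bits, each viewed as $R$ rows of $w$ consecutive bits. It draws three independent objects:

- a uniform offset $o_i\in\{0,\dots,w-1\}$ for each row, independently across rows;
- a uniform partition of the rows into groups of size $g$;
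- a uniform binary matrix with $g$ columns and $\lceil2g/\varepsilon\rceil$ rows.

These are sent once and reused in every block. A last incomplete block is sent verbatim. We may assume that these items take at most $\varepsilon n$ bits. Otherwise $n\le\sqrt M\,\mathrm{poly}(D,1/\varepsilon,\lambda)$, and the encoder can run CTW itself with an arithmetic coder.

*The model.* The first $D$ bits of each row are sent verbatim. Any other position is *heavy* if its context occurs at $\tau$ or more such positions in the block, and *light* otherwise. A header lists the heavy contexts with their counts of zeros and ones in the block. Headers and verbatim bits take $O(\varepsilon n)$ bits in all. Heavy positions are predicted by the listed frequencies.

Position $j$ of row $i$ belongs to *round* $o_i+j$ of its block, so a block has at most $2w$ rounds. Rounds are decoded in order, block after block. When a round begins, the decoder knows the contexts of all its non-verbatim positions.

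A node $s$ with $|s|<D$ is *split* in a round if more than $\tau$ light positions have contexts ending in $s$, counting from the start of the sequence through that round. Split nodes stay split, and their ancestors are split. The *active node* of a light position with context $c$ is the shortest unsplit suffix $s$ of $c$. The position is predicted by

$$q(y)=P_s(A\cup\{(c,y)\})/P_s(A),\tag{4}$$

where $A$ holds the light pairs of all earlier rounds.

Finally, every prediction $q$ is replaced by $(1-2\varepsilon)q+\varepsilon$. This adds at most $4\varepsilon$ to each cost and bounds each cost by $1/\varepsilon$.

*Its cost.* First consider the unsmoothed variant of (4) in which $A$ also contains the light pairs in earlier rows of the same round. Write $\ell_s:=-\log P_s$. The costs incurred while $s$ is active telescope to an increment of $\ell_s$. Summing these increments over all nodes gives

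$$\sum_{s\text{ split}}(\ell_s-\ell_{0s}-\ell_{1s})+\sum_{s\in\Phi}\ell_s.$$

Each term of the first sum is evaluated just before $s$ is split, and is at most 1. The set $\Phi$ consists of the leaves of the final split tree, and its terms are evaluated on the collection $A$ of all light pairs. There are at most $Dn/\tau\le\varepsilon n/\lambda$ split nodes, and $|\Phi|$ is larger by one.

The maximum likelihood of a collection is at most the product of the maximum likelihoods of its parts. Induction up the split tree, followed by Fact 1, therefore gives

$$P_{\rm root}(A)\le\prod_{s\in\Phi}\max\{P_s(A),\mathrm{ML}(A_s)\}\le\prod_{s\in\Phi}4\sqrt n\,P_s(A).$$

The light positions thus cost at most $-\log P_{\rm root}(A)+O(\varepsilon n)$. By Fact 2, the CTW probability of the whole sequence is at most $P_{\rm root}(A)$ times the product of the maximum likelihoods of the heavy contexts in each block. So the variant costs at most $\mathcal L^{\rm CTW}+O(\varepsilon n)$ in total.

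The variant differs from (4) at a position $t$ only if another light position in the same round has a context ending in the active node $s$ of $t$. That position is among the first $\tau$ light positions of the block, in round order and outside the row of $t$, whose contexts end in $s$. For $|s|<D$ this holds because $s$ is unsplit. For $|s|=D$ it holds because the context is light.

Given the other rows' offsets, the $D+1$ suffixes of the context of $t$ therefore determine at most $(D+1)\tau$ rounds in which a difference is possible. The round of $t$ is one of these with probability at most $(D+1)\tau/w\le\varepsilon^2$. The positions at which the two models differ thus cost at most $\varepsilon n$ in expectation.

*The meter.* The encoder computes the costs of heavy positions exactly, and likewise the costs incurred while the root is active. Every other cost is charged to the parent of the active node. The monitor of a node stores, for each child, its first $\tau$ light pairs and its total counts of light zeros and ones. Together with the buffered block, this determines all charges to the node.

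An active node serves at most $\tau$ positions in a round, so a node is charged at most $2\tau/\varepsilon$ per round. Condition on the offsets and apply Lemma 1 with $U=R/\varepsilon$ and $E=\varepsilon R$. The required rate is $O(\lambda\tau/(\varepsilon^4R))$. At most $DM$ nodes of length less than $D$ occur, which gives the memory bound.

*The code.* Give each row without a coded bit in the current round a dummy zero, of probability one. Let $\bar c$ be the mean cost per row in the round. The encoder sends an $O(\lambda)$-bit estimate $\hat c\in[0,1/\varepsilon]$ with $|\hat c-\bar c|\le2\varepsilon$. For each group of rows it then sends the first $\lceil g(\hat c+4\varepsilon)\rceil$ parity checks of the group's $g$ bits.

By Hoeffding's inequality for sampling without replacement [Hoeffding, 1963], the group costs at most $g(\hat c+3\varepsilon)$ except with probability $e^{-2g\varepsilon^4}$. The decoder knows all predictions of the round in advance, and tries every $g$-bit string of at most this cost. There are at most $2^{g(\hat c+3\varepsilon)}$ of them, so a false one passes with probability at most $2^{-\varepsilon g}$.

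A union bound over at most $2n$ pairs of a round and a group gives the error bound. Each round takes its cost plus $O(\varepsilon R)$ bits, and meter failures add $O(1/\varepsilon)$ bits in expectation. Rescaling $\varepsilon$ completes the proof. □

### 5.2 LZ77

Metering the LZ77 parse would require the encoder to know many parts of the past at once. We avoid the parse by constructing a count-based model whose cost is at most $\mathcal L^{\rm LZ}+O(\varepsilon n)$.

**Theorem 4.** *For every fixed $\varepsilon>0$ and all large $n$, there is an encoder with $\sqrt n\,(\log n)^{O(1/\varepsilon)}$ bits which, on every binary sequence, has error $1/n$ and $\mathfrak F_n(\mathcal L^{\rm LZ})\le\varepsilon n$.*

*Proof.* Set

$$D:=\lceil(\log n)/\varepsilon\rceil,\quad b:=\lceil\log(D+3)/\varepsilon\rceil,\quad\tau:=\lceil D2^b/\varepsilon\rceil,\quad W:=b\lceil\sqrt n\rceil.$$

Cut the data into windows of $W$ bits and the windows into *chunks* of $b$ bits. The first window and a last incomplete window are sent verbatim.

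*The model.* For $y\in\{0,1\}^b$, let $N_t(u,y)$ count the occurrences of $uy$ in $x_{1:t}$ at any alignment. Let $N_t(u):=\sum_yN_t(u,y)$, and call $u$ *frequent* at time $t$ if $N_t(u)\ge\tau$. Suffixes of frequent strings are frequent.

The active node of the chunk following $x_{1:t}$ is the shortest infrequent suffix of its $D$-bit context, or the whole context if there is none. Each node has a *learner*, which codes the chunks for which that node is active. There is one exception. Once a context has preceded $\tau$ chunks of a window, and is therefore frequent, its later chunks in that window go to a fresh learner. There are $O(1+Dn/\tau)$ learners in all.

Let $\Theta$ be the set of nonnegative vectors on $\{0,1\}^b$ whose entries are multiples of $2^{-b}$ and sum to at most one. Then $\log|\Theta|\le2^{b+1}$. Each learner is the Bayesian mixture, with uniform prior on $\Theta$, of the models

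$$\rho_\theta(y):=\frac1{D+3}\Big(2^{-b}+\theta(y)+\sum_u\frac{N_t(u,y)}{N_t(u)}\Big).$$

The sum is over the infrequent suffixes $u$ of the context with $N_t(u)>0$. A chunk costs at most $2b$. The total cost exceeds that of any fixed choice of $\theta$ for each learner by $O(2^b(1+Dn/\tau))=O(\varepsilon n)$.

*Its cost.* For a learner at node $s$, add up the final distributions $N_n(u,\cdot)/N_n(u)$ over the suffixes $u$ of $s$, each with weight $1/(D+1)$. Choose $\theta$ by rounding this vector down to the grid. For every suffix $u$ of the context with $N_t(u)>0$ we then have

$$(D+3)^2\rho_\theta(y)\ge\begin{cases}N_n(u,y)/N_n(u)&u\text{ frequent at time }t,\\N_t(u,y)/N_t(u)&\text{otherwise.}\end{cases}\tag{5}$$

Cut the LZ77 phrases into at most $z'\le z+n/D$ phrases of length at most $D$, and delete the first $b$ bits of each. What remains of a phrase also occurs at least $b$ positions earlier. Indeed, if its source is at distance $d<b$, periodicity lets us use the least multiple of $d$ that is at least $b$. The chunks not contained in such a remainder cover at most $3bz'$ bits, and each costs at most $b+\log(D+3)$.

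Let $y_1,\dots,y_j$ be the coded chunks in one remainder. Let $y_i$ follow time $t_i$, and put $u_i:=y_1\cdots y_{i-1}$. The definitions give

$$N_{t_{i+1}}(u_{i+1})=N_{t_i}(u_i,y_i),\qquad N_n(u_{i+1})\le N_n(u_i,y_i),$$

and the earlier occurrence gives $N_{t_j}(u_j,y_j)\ge1$. So $u_i$ is frequent at time $t_i$ for an initial run of indices, and infrequent afterwards.

Use (5) with $u=u_i$. The ratios telescope to at least $1/n$ over the initial run, and to at least $1/\tau$ over the rest. The total cost is therefore at most

$$z'(\log n+\log\tau+3b)+\frac{2n}b\log(D+3)+O(\varepsilon n)\le z\log n+O(\varepsilon n),$$

since $z'=O(n/\log n)$ and $\log\tau+3b=o(\log n)$.

*The meter and the code.* The encoder buffers the window and computes the costs of fresh learners and of the root exactly. Other costs are charged to the parent of the active node, which receives at most $4\tau b$ per window.

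The monitor of a node stores its own count and the counts of its children. For each child it also stores the first $\tau$ occurrences with their surrounding $D+b$ bits, and the history of the learner. That history consists of at most $\tau$ chunks coded while the child was infrequent, together with the value of the sum in $\rho_\theta$ for each, and $2^b$ counters for later chunks. Every infrequent suffix of a context ends in the active node, so these records determine the charges. They take $(\log n)^{O(1/\varepsilon)}$ bits.

Lemma 1, with $U=2W$ and $E=\varepsilon W$, requires a rate of $(\log n)^{O(1/\varepsilon)}/W$ on $O(Dn)$ nodes. Apply Lemma 2 with one segment per window, and rescale $\varepsilon$. □

### 5.3 The Square Root Is Necessary

**Theorem 5.** *For every $\varepsilon>0$ there is $c>0$ such that the following holds for all large $n$ and all $D\ge\lceil9\log n\rceil$. Let an encoder with $S\le c\sqrt n/\log n$ bits have error $\delta$ on $\{0,1\}^n$. Then some sequence satisfies*

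$$\mathcal L^{\rm CTW}\le\varepsilon n,\qquad\mathcal L^{\rm LZ}\le\varepsilon n,\qquad\mathbf E\,|C(x_{1:n})|\ge(1-\delta-\varepsilon)n.$$

*Proof.* Let $\gamma$ be a small multiple of $\varepsilon$, and set

$$d:=\lceil9\log n\rceil,\qquad\ell:=\lceil d/\gamma\rceil,\qquad K:=\Big\lfloor\frac{\gamma n}{\ell d\log n}\Big\rfloor.$$

Draw a dictionary $F$ of $K$ independent uniform words of $\ell$ bits. Form $x_{1:n}$ by concatenating independently and uniformly chosen entries of $F$, truncating the last.

*The sequence is compressible.* We have $z\le n/\ell+1+K\ell$, so $\mathcal L^{\rm LZ}=O(\gamma n)$.

Call a position *inner* if at least $d$ bits of its own word precede it. Fix the choice of entries, and compare the $d$ bits preceding an inner position with those preceding any position $t>d$. Either the two are the same position of the same entry, or corresponding bits come from different dictionary locations in all $d$ coordinates.

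In the second case, equality of the two strings imposes $d$ equations, and each location appears in at most two of them. At least $d/3$ of the equations involve disjoint locations, so equality has probability at most $2^{-d/3}\le n^{-3}$. With probability at least $1-1/n$, no such coincidence occurs.

On that event, consider the tree which isolates the at most $K\ell$ strings of length $d$ that precede inner positions. It has at most $K\ell d+1$ leaves. Let it give probability $1-1/n$ to the bit which follows each isolated string, and $1/2$ elsewhere. By Fact 3,

$$\mathcal L^{\rm CTW}\le d(n/\ell+1)+O(K\ell d\log n)=O(\gamma n).$$

*The encoder does not compress it.* We may assume that $S=\lfloor c\sqrt n/\log n\rfloor$. Fix a window of $W:=\lceil S/(\gamma\ell)\rceil$ words, and let $\sigma$ be the state at its start. For small $c$ we have $W^2/K\le SW/K\le\gamma^2$.

Fix $\omega$, and refill the window from an independent dictionary using the same entry numbers. By Lemma 4 and Pinsker's inequality, this changes the joint law of $\sigma$ and the window by at most $\gamma$ in total variation. The new window is uniform unless an entry repeats, which has probability at most $\gamma^2$.

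For a uniform window, Lemma 3 with $u=S$ gives $Z\ge W\ell-2S\ge(1-2\gamma)W\ell$ with probability at least $1-\delta-o(1)$. For the original window, the same bound therefore holds with probability at least $1-\delta-3\gamma$. Summing over windows gives

$$\mathbf E\min\{|C(x_{1:n})|,n\}\ge(1-\delta-O(\gamma))n.$$

Outcomes with a coincidence contribute at most 1 to this mean. Some sequence therefore has all three properties. □

## 6 Discussion

The saving applies to the encoder alone. Our decoders hold the full model, and Gagie [2007, Theorem 3.3] shows that a deterministic one-pass decoder needs nearly linear memory for guarantees of this kind. The encoder is also not a predictor, since it never learns the probabilities of most symbols it sends. Where the small device must itself predict, as in planning, an estimator such as the Budget SAD is still needed.

The lower bounds show where the square root comes from. An encoder with $S$ bits can postpone at most $S$ bits of output, so it must notice a change in compressibility within about $S$ symbols. It knows about a fraction $S/M$ of the model. It therefore sees about $S^2/M$ informative symbols before it has to commit.

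Several questions remain open. Corollary 1 does not determine the trade-off for $\varepsilon<M^{-1/5}$. The decoders of Theorems 1 and 4 use shared randomness and exhaustive search, and we make no efficiency claim for the encoder of Theorem 4. The decoder of Theorem 3 is polynomial only for fixed $\varepsilon$, with an exponent too large for practice. Replacing its search with an efficient capacity-approaching code is a natural next step.

## 7 Conclusion

We introduced metered binning, in which a sample of the counts estimates a code length and parity checks carry the data. It lets a one-pass encoder approach the empirical entropy, CTW and LZ77 on individual sequences with about the square root of the memory those methods ordinarily use. In each case the exponent $1/2$ is optimal.
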